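# Distribution-Free Minimax Regression by the Method of Sieves

Claude

*Autonomous unpublished manuscript*

***Abstract*— For every uniformly bounded class of regression functions and every sample size $n$, a fixed class of functions is constructed over which plain least squares attains the minimax risk within a factor of order $\log^6 n$. The class depends neither on the data nor on the design distribution, and no entropy condition is imposed. It is obtained by enlarging the model, and it overfits. This is shown to be unavoidable: there are models for which all subclasses, all fixed penalties on the model, all classes of finite pseudo-dimension, and all classes with small uniform deviations miss the minimax rate by a power of $n$.**

***Index Terms*— Regression estimation, empirical risk minimization, sieves, minimax rates, non-Donsker classes, sample compression, universal consistency.**

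## I. Introduction

Consider a random pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$. Write $\mu$ for the distribution of $X$, $m^*(x)=\mathbf E(Y|X=x)$ for the regression function, and $\xi=Y-m^*(X)$ for the noise. An estimator $m_n$ of $m^*$ is computed from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of the pair. We put

$$\|g\|_\mu^2=\int g^2d\mu,\qquad \|g\|_n^2=\frac1n\sum_{i=1}^n g(X_i)^2,\qquad L_n(g)=\frac1n\sum_{i=1}^n(g(X_i)-Y_i)^2 .$$

The noise is called *$\sigma$-subgaussian* if $\mathbf E(e^{t\xi}|X)\le e^{t^2\sigma^2/2}$ for all real $t$.

A *model* is a nonempty, uniformly bounded class $\mathcal F$ of measurable functions. For measurability we make the usual assumption that every member of $\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass $\mathcal F^0$. Nothing is assumed about $\mu$.

*Definition 1:* The *distribution-free minimax risk* of $\mathcal F$ is

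$$R_n(\mathcal F)=\inf_{m_n}\ \sup_{\mu}\ \sup_{m^*\in\mathcal F}\ \mathbf E\|m_n-m^*\|_\mu^2 ,$$

where $\xi$ is standard normal and independent of $X$, and the infimum is over all estimators. A *sieve* is a sequence of classes $\mathcal G_n$ chosen without reference to the data or their distribution. An *empirical minimizer* over $\mathcal G_n$ is any $m_n\in\mathcal G_n$ with

$$L_n(m_n)\le\inf_{g\in\mathcal G_n}L_n(g)+1/n .$$

Lugosi and Zeger [17] proved that empirical minimizers over suitable sieves are consistent for all distributions. Thus, as far as consistency goes, nothing is lost by restricting attention to this one principle of estimation. We ask whether anything is lost in the rate of convergence.

Our main result is that at most a polylogarithmic factor is lost. For every model bounded by 1 there is a sieve whose empirical minimizers satisfy

$$\sup_\mu\sup_{m^*\in\mathcal F}\mathbf E\|m_n-m^*\|_\mu^2\le C\Big(R_n(\mathcal F)+\frac1n\Big)\log^6n \tag{1}$$

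with a universal constant $C$ (Theorem 2). If the right-hand side tends to zero, the sieve can also be made universally consistent (Corollary 1). Our second result is that (1) cannot be obtained with sieves of the classical kinds (Theorem 3).

Section II reviews earlier work and explains the idea. Sections III and IV contain the tools, and Section V defines the sieve. The upper bounds are proved in Section VI and the lower bounds in Section VII. Throughout, $n\ge3$, logarithms are natural, and $C,c$ are positive universal constants that may change from line to line.

*Remark 1 (Massive Classes):* Suppose that the empirical entropy of $\mathcal F$ at scale $\epsilon$ is of order $\epsilon^{-\alpha}$ with $\alpha>2$. The minimax rate is then $n^{-2/(2+\alpha)}$, while least squares over $\mathcal F$ may converge only at the rate $n^{-1/\alpha}$. By (1), a change of the class always restores the correct exponent.

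*Remark 2 (Interpolation):* If $\mu$ has no atoms, any estimator can be disguised as an empirical minimizer by redefining it to equal $Y_i$ at $X_i$. This device is of no use here. We allow atoms, we cover every empirical minimizer, and we bound $\|m_n-m^*\|_n$ as well as $\|m_n-m^*\|_\mu$.

## II. Empirical Risk Minimization over Sieves

Birgé and Massart [4] discovered that empirical minimization over a massive class can converge at a suboptimal rate. This happens for natural classes, such as convex functions in high dimension (Kur, Gao, Guntuboyina, and Sen [13]), although certain classes with a set structure escape it (Han [10]).

The traditional remedy is Grenander's method of sieves [9], whose rates were studied by Shen and Wong [20] and Birgé and Massart [5], among many others. One replaces the model by a smaller class that approximates it, and balances the approximation and estimation errors. If $\mu$ is known, a finite net in $L_2(\mu)$ will do. If the model has small entropy in the supremum norm, one net serves all $\mu$. In the distribution-free setting neither need be available. Lugosi and Zeger [17] used finite-dimensional classes with distribution-free bounds on the uniform deviations, and remarked that both features seemed necessary.

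The methods known to be optimal in this generality let the candidates depend on the data. Covers built from the sample were used by Buescher and Kumar [6] and by Lugosi and Nobel [16]. The closest earlier result is that of Rakhlin, Sridharan, and Tsybakov [19]. They attain $n^{-2/(2+\alpha)}$ for all designs and all $\alpha>0$, without logarithmic factors. Their estimator builds a cover from one part of the sample, minimizes within its cells on a second part, and aggregates on a third. To our knowledge, it was not known whether a single minimization over a fixed class can attain the same exponent.

Our starting point is the observation that least squares is drawn toward those parts of a class that fit noise best. For convex classes and fixed designs, this is made precise by Chatterjee [7] and Prasadan and Neykov [18]; see also Kur, Putterman, and Rakhlin [14]. A classical sieve removes the ability to fit noise. We instead make that ability the same everywhere.

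Suppose that, on the set $S$ of design points, the sieve looks like a small cover of $\mathcal F$ plus a convex body $Z(S)$. The body then lowers the empirical error of all competitors by about the same amount, and this amount cancels when they are compared. Since $S$ is unknown, we impose this form on all sets of at most $n$ points at once. The difficulty is that the covers of overlapping sets disagree, so the constraints from other sets might cut away a substantial part of $Z(S)$. Lemmas 3 and 4 show that they do not.

## III. Empirical Covers

In Sections III–V we fix $n$, a number $\epsilon>0$, and a model $\mathcal F$ bounded by $B\ge1$. A subset of $\mathbb R^d$ is called *small* if it has at most $n$ points.

Let $H=H_n(\epsilon)$ be the logarithm of the largest size of a subfamily of $\mathcal F$ whose members are pairwise more than $\epsilon$ apart in the maximum norm on a common set of at most $2n$ points.

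For $|W|\le2n$, run through a fixed enumeration of $\mathcal F^0$, and keep each function that is more than $\epsilon$ away on $W$ from all those kept before. The resulting class $\mathcal C(W)$ has at most $e^H$ members. Every $f\in\mathcal F$ is within $\epsilon$ of one of them on $W$.

We need covers that increase with the underlying set. The next lemma obtains them from the sample compression argument of Hanneke, Kontorovich, and Sadigurschi [11], which extends one of Moran and Yehudayoff.

*Lemma 1:* There are nonempty finite classes $\mathcal N(U)$ of functions on $\mathbb R^d$, indexed by the small sets, such that

1. $\mathcal N(V)\subset\mathcal N(U)$ whenever $V\subset U$;
2. $\log|\mathcal N(U)|\le C(H+1)\log^2n$;
3. every $f\in\mathcal F$ is within $3\epsilon$ on $U$ of a member of $\mathcal N(U)$.

*Proof:* Let $k=\lfloor4H\rfloor+1$, and let $r$ be the least odd integer larger than $8\log n$. Let $\mathcal D(U)$ be the union of the classes $\mathcal C(W)$ over $W\subset U$ with $|W|\le k$. Let $\mathcal N(U)$ consist of the pointwise medians of $r$ members of $\mathcal D(U)$, with repetitions allowed. Property 1 is clear, and property 2 follows from $|\mathcal D(U)|\le(n+1)^ke^H$.

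For property 3, fix $f$, a nonempty $U$, and a probability measure $w$ on $U$. Call $h'\in\mathcal C(U)$ bad if $w\{|h'-f|>2\epsilon\}>1/4$. Draw $k$ independent points from $w$. The probability that some bad function is within $2\epsilon$ of $f$ at all of them is at most $e^H(3/4)^k<1$. Fix a draw $W$ for which this does not happen.

Choose $h\in\mathcal C(W)$ within $\epsilon$ of $f$ on $W$, and $h'\in\mathcal C(U)$ within $\epsilon$ of $h$ on $U$. Then $h'$ is not bad, so $w\{|h-f|>3\epsilon\}\le1/4$.

Since $w$ was arbitrary, the minimax theorem gives a random $h\in\mathcal D(U)$ with $\mathbf P\{|h(x)-f(x)|>3\epsilon\}\le1/4$ for every $x\in U$. By Hoeffding's inequality, the median of $r$ independent copies errs by more than $3\epsilon$ at a given $x$ with probability at most $e^{-r/8}<1/n$. Some median is therefore accurate on all of $U$. ∎

We also record a standard comparison of norms.

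*Lemma 2:* For each $f\in\mathcal F$ and each $\mu$,

$$\mathbf E\sup_{f'\in\mathcal F}\big(\|f'-f\|_\mu^2-12\|f'-f\|_n^2\big)\le14\epsilon^2+\frac{16B^2H}n .$$

*Proof:* By Jensen's inequality we may replace $\|\cdot\|_\mu$ by the empirical norm of a second sample $X_1',\dots,X_n'$. Let $W$ consist of the points of both samples. For $h\in\mathcal C(W)$ put $p_i=(h-f)^2(X_i')$ and $q_i=(h-f)^2(X_i)$. Approximating $f'$ by a member of $\mathcal C(W)$ bounds the supremum by

$$14\epsilon^2+\frac2n\max_{h\in\mathcal C(W)}\sum_i(p_i-3q_i).$$

Exchange $X_i$ and $X_i'$ at random. This leaves $W$ unchanged and turns the $i$th term into $2s_i(p_i-q_i)-(p_i+q_i)$, with independent uniform signs $s_i$. Since $(p_i-q_i)^2\le4B^2(p_i+q_i)$, the moment generating function of each term is at most 1 at the point $1/(8B^2)$. Hence the expected maximum is at most $8B^2H$. ∎

## IV. Stable Selection

In this section we show that approximations of $f$ on different sets can be chosen so that they nearly agree. Put

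$$a=3\epsilon,\qquad \ell=\lceil\log_2n\rceil,\qquad b=(2\ell+3)a,\qquad \kappa=4(\ell+1)b .$$

For a list of real numbers, define $T(t_0,\dots,t_k)=t_j$, where $j$ is the largest index such that $|t_i-t_{i-1}|\le2a$ for all $1\le i\le j$. This stopping rule is in the spirit of Lepskii's method [15]. It has two evident properties.

- **(T1)** $|T(t_0,\dots,t_k)-t_0|\le2ka$.
- **(T2)** If $t_0,\dots,t_j$ are all within $a$ of one number, then $T(t_0,\dots,t_k)=T(t_j,\dots,t_k)$.

We apply $T$ to functions pointwise. Let $\mathcal M(U)$ be the class of functions obtained by applying $T$ to lists of $\ell+2$ members of $\mathcal N(U)$. Then $\mathcal N(U)\subset\mathcal M(U)$ and

$$\log|\mathcal M(U)|\le C(H+1)\log^3n. \tag{2}$$

The class $\mathcal M(U)$ takes countably many values and depends measurably on the points of $U$. For $f\in\mathcal F$ define the nonempty polytope

$$\mathcal K(U,f)=\operatorname{conv}\{u\in\mathcal M(U):\ |u-f|\le b\text{ on }U\}.$$

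*Lemma 3:* Let $f\in\mathcal F$, let $S$ be a small set, and let $U$ be a random small set with finitely many possible values. There are a nonrandom $v\in\mathcal K(S,f)$ and a choice of $u_U\in\mathcal K(U,f)$ such that, for all $x\in S$ and $t\in\mathbb R$,

$$\mathbf E\left[I_{\{x\in U\}}\cosh\Big(t+\frac{v(x)-u_U(x)}\kappa\Big)\right]\le\Big(1+\frac1{4n}\Big)\cosh t. \tag{3}$$

*Proof:* For every small $V$ fix $\pi_V\in\mathcal N(V)$ with $|\pi_V-f|\le a$ on $V$. Let $U_1=U,U_2,\dots,U_{2^\ell}$ be independent copies of $U$, and put

$$V_j=S\cap U_1\cap U_2\cap\dots\cap U_{2^j},\qquad j=0,\dots,\ell .$$

Define the random functions

$$F=T(\pi_S,\pi_{V_0},\dots,\pi_{V_\ell}),\qquad F'=T(\pi_U,\pi_{V_0},\dots,\pi_{V_\ell}).$$

Each $V_j$ lies in both $S$ and $U$, so $F\in\mathcal M(S)$ and $F'\in\mathcal M(U)$ by Lemma 1. By (T1), $|F-f|\le b$ on $S$ and $|F'-f|\le b$ on $U$. Consequently

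$$v=\mathbf EF\in\mathcal K(S,f),\qquad u_U=\mathbf E(F'|U)\in\mathcal K(U,f).$$

Fix $x\in S$, and let

$$\theta=\mathbf P\{x\notin U\},\qquad D=\mathbf E(F(x)|U)-\mathbf EF(x).$$

Then $\mathbf ED=0$ and $|D|\le2b$. By (T2), $F=F'$ on $S\cap U$. Hence $u_U(x)-v(x)=D$ on the event $\{x\in U\}$.

We next bound the variance of $D$. Partition the probability space into the events

$$A_{-1}=\{x\notin V_0\},\qquad A_j=\{x\in V_j\setminus V_{j+1}\}\quad(0\le j<\ell),\qquad A_\ell=\{x\in V_\ell\},$$

and put $G_j=(F(x)-f(x))I_{A_j}$. We have $\mathbf P(A_{-1})=\theta$, and $\mathbf P(A_j)\le2^j\theta$ for $0\le j<\ell$.

Let $j\ge0$. On $A_j$ the point $x$ belongs to $S,V_0,\dots,V_j$, so (T2) gives

$$F(x)=T(\pi_{V_j}(x),\dots,\pi_{V_\ell}(x)).$$

Thus $G_j$ is a function of $V_j,\dots,V_\ell$ alone. In particular, it is symmetric in $U_1,\dots,U_{2^j}$. The variables $\mathbf E(G_j|U_i)-\mathbf EG_j$, $i\le2^j$, therefore have equal variances. They are the projections of $G_j$ on mutually orthogonal subspaces. As in Hoeffding [12], Bessel's inequality yields

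$$\operatorname{Var}\mathbf E(G_j|U)\le2^{-j}\mathbf EG_j^2\le2^{-j}b^2\,\mathbf P(A_j).$$

This is at most $b^2\theta$ for $0\le j<\ell$, and at most $b^2/n$ for $j=\ell$. For $j=-1$ the bound $b^2\theta$ is immediate. Adding standard deviations, we get

$$\sqrt{\mathbf ED^2}\le b\big((\ell+1)\sqrt\theta+n^{-1/2}\big),\qquad\text{so}\qquad \frac{\mathbf ED^2}{\kappa^2}\le\frac\theta8+\frac1{4n}.$$

Now $|D|/\kappa\le1/2$, and $1/2\le e^s\le1+s+s^2$ for $|s|\le1/2$. For either choice of sign,

$$\mathbf E\big[I_{\{x\in U\}}e^{\pm D/\kappa}\big]\le\mathbf Ee^{\pm D/\kappa}-\frac\theta2\le1+\frac\theta8+\frac1{4n}-\frac\theta2\le1+\frac1{4n}.$$

Writing the hyperbolic cosine as an average of two exponentials gives (3). ∎

## V. The Sieve

For a small set $U$ define the convex body

$$Z(U)=\Big\{z\in\mathbb R^U:\ \sum_{x\in U}\cosh\frac{z(x)}\kappa\le4n^2\Big\}.$$

*Definition 2:* For $f\in\mathcal F$, let $\mathcal G(f)$ be the class of functions $g$ that differ from $f$ at no more than $n$ points and satisfy

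$$g|_U\in\mathcal K(U,f)|_U+Z(U)\qquad\text{for every small set }U. \tag{4}$$

Let $\mathcal G_n(\mathcal F,\epsilon)=\bigcup_{f\in\mathcal F}\mathcal G(f)$.

Since $\cosh(b/\kappa)\le2$, we have $f\in\mathcal G(f)$. So the sieve contains the model. Taking a single point for $U$ shows that every $g\in\mathcal G(f)$ satisfies

$$\sup_x|g(x)-f(x)|\le\eta,\qquad\text{where}\quad\eta=b+\kappa\log(8n^2)\le C\epsilon\log^3n. \tag{5}$$

Condition (4) limits how well the sieve can fit noise. The next lemma shows that this limit is almost reached near every $f$ and on every small set.

*Lemma 4:* For every $f\in\mathcal F$, every small $S$, and every $z\in Z(S)$, there are $g\in\mathcal G(f)$ and $v\in\mathcal K(S,f)$ with

$$g=v+(1-1/n)z\quad\text{on }S.$$

*Proof:* For $v\in\mathcal K(S,f)$, let $g_v$ equal $v+(1-1/n)z$ on $S$ and $f$ elsewhere. For a small set $U$ let

$$\Psi_U(v)=\min_{u\in\mathcal K(U,f)}\sum_{x\in U}\cosh\frac{g_v(x)-u(x)}\kappa .$$

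We must find one $v$ such that $\Psi_U(v)\le4n^2$ for all $U$.

Each $\Psi_U$ is convex and continuous on the compact convex set $\mathcal K(S,f)$. By compactness it suffices to treat finitely many sets $U$. By the minimax theorem it then suffices to show that, for every distribution on these sets, some $v$ satisfies $\mathbf E\Psi_U(v)\le4n^2$.

Take $v$ and $u_U$ from Lemma 3, and use $u=u_U$ in the minimum. Each point of $U\setminus S$ contributes at most $\cosh(b/\kappa)\le2$. For the points of $S$ we use (3), together with the convexity bound

$$\sum_{x\in S}\cosh\frac{(1-1/n)z(x)}\kappa\le\Big(1-\frac1n\Big)4n^2+1 .$$

This gives

$$\mathbf E\Psi_U(v)\le\Big(1+\frac1{4n}\Big)(4n^2-4n+1)+2n=4n^2-n+\frac1{4n}\le4n^2 .\qquad∎$$

## VI. Rates of Convergence

We first bound the risk in terms of the entropy. The regression function need not belong to the model.

*Theorem 1:* Let $\mathcal F$ be a model bounded by $B\ge1$, and let $\epsilon>0$. For every distribution of $(X,Y)$ with $\sigma$-subgaussian noise, every empirical minimizer $m_n$ over $\mathcal G_n(\mathcal F,\epsilon)$ satisfies

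$$\mathbf E\|m_n-m^*\|_\mu^2+\mathbf E\|m_n-m^*\|_n^2\le C\left(\inf_{f\in\mathcal F}\|f-m^*\|_\mu^2+\epsilon^2\log^6n+(\sigma^2\log^3n+B^2)\frac{H_n(\epsilon)+1}n\right).$$

The proof bounds the errors of all empirical minimizers by one measurable random variable, so the way a minimizer is selected plays no role.

*Proof:* Fix $f\in\mathcal F$. Let $S=\{X_1,\dots,X_n\}$ and $\xi_i=Y_i-m^*(X_i)$. For a function $h$ on $S$ write

$$\rho(h)=\frac1n\sum_{i=1}^n\xi_ih(X_i).$$

Let $z$ maximize $\rho$ over $Z(S)$, and take the corresponding $g$ and $v$ from Lemma 4. Expanding the inequality $L_n(m_n)\le L_n(g)+1/n$, we get

$$\|m_n-m^*\|_n^2\le\|g-m^*\|_n^2+2\rho(m_n-g)+1/n. \tag{6}$$

Choose $\hat f$ with $m_n\in\mathcal G(\hat f)$. By (4), $m_n=\hat v+\hat z$ on $S$, where $\hat v\in\mathcal K(S,\hat f)$ and $\hat z\in Z(S)$. Since $\rho(\hat z)\le\rho(z)$, the contributions of the body almost cancel:

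$$\rho(m_n-g)\le\rho(\hat v)-\rho(v)+\rho(z)/n .$$

A linear functional attains its extrema over a convex hull at generating points. So there are $\hat u,u\in\mathcal M(S)$, within $b$ on $S$ of $\hat f$ and $f$ respectively, such that $\rho(\hat v)-\rho(v)\le\rho(\hat u-u)$. Also $|z|\le\eta$. Define

$$\Gamma=\max_{u',u''\in\mathcal M(S)}\Big(2\rho(u'-u'')-\frac18\|u'-u''\|_n^2\Big).$$

Then

$$2\rho(m_n-g)\le\frac18\|\hat u-u\|_n^2+\Gamma+\frac{2\eta}{n^2}\sum_i|\xi_i| .$$

By (5) and the inequality $b\le\eta$,

$$\|g-m^*\|_n\le\|f-m^*\|_n+\eta,\qquad\|\hat u-u\|_n\le\|m_n-m^*\|_n+\|f-m^*\|_n+3\eta .$$

Substituting in (6) and rearranging, we obtain

$$\frac34\|m_n-m^*\|_n^2\le\frac54\big(\|f-m^*\|_n+3\eta\big)^2+\Gamma+\frac{2\eta}{n^2}\sum_i|\xi_i|+\frac1n. \tag{7}$$

Condition on $X_1,\dots,X_n$. The class $\mathcal M(S)$ is then fixed. For each fixed $h$, the subgaussian condition gives

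$$\mathbf E\exp\Big\{\frac n{16\sigma^2}\Big(2\rho(h)-\frac18\|h\|_n^2\Big)\Big\}\le1 .$$

Hence the conditional expectation of $\Gamma$ is at most $32\sigma^2n^{-1}\log|\mathcal M(S)|$. Together with (2), (5), (7), and $\mathbf E|\xi|\le\sigma$, this proves the bound for the empirical norm.

For the other norm, let $\Delta$ denote the supremum in Lemma 2. We have

$$\|m_n-m^*\|_\mu\le\eta+\|\hat f-f\|_\mu+\|f-m^*\|_\mu$$

and

$$\|\hat f-f\|_\mu^2\le12\big(\eta+\|m_n-m^*\|_n+\|f-m^*\|_n\big)^2+\Delta .$$

The result follows from (7) and Lemma 2, on taking the infimum over $f$. ∎

To compare this bound with the minimax risk, we use the fat-shattering dimension. The class $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_k$ if there are numbers $t_i$ such that, for every $s\in\{-1,1\}^k$, some $f\in\mathcal F$ satisfies $s_i(f(x_i)-t_i)\ge\gamma$ for all $i$. Let $V(\gamma)$ be the supremum of such $k$. In the next two lemmas $\mathcal F$ is bounded by 1.

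*Lemma 5 (Alon, Ben-David, Cesa-Bianchi, and Haussler [2]):* For $0<\epsilon\le1$,

$$H_n(\epsilon)\le C\,(1+V(\epsilon/8))\log^2(n/\epsilon).$$

The following lower bound uses the familiar passage from global to local packings (see Yang and Barron [21]).

*Lemma 6:* There are universal constants $C_0,c_0>0$ with the following property. If $n^{-1/2}\le\gamma\le1$ and $\mathcal F$ $\gamma$-shatters $k\ge C_0\log n$ points, then

$$R_n(\mathcal F)\ge c_0\min\Big(\gamma^2,\frac k{n\log n}\Big).$$

*Proof:* Let $\nu$ be uniform on the shattered points $x_1,\dots,x_k$. There are at least $e^{k/8}$ sign vectors at mutual Hamming distances greater than $k/4$. The corresponding functions are more than $\gamma$ apart in $L_2(\nu)$. If $C_0$ is large, the pigeonhole principle gives a subfamily $\mathcal A$ with $\log|\mathcal A|\ge k/16$ whose values at $x_1$ differ by at most $n^{-1/2}$.

Let $P$ be the largest size of a subset of $\mathcal A$ whose mutual $L_2(\nu)$ distances lie in $(t,4t]$ for some $t\ge\gamma/2$. For every $t\ge\gamma/2$, the part of $\mathcal A$ in a ball of radius $2t$ is covered by $P$ balls of radius $t$. Iterating this gives $|\mathcal A|\le P^{\lceil\log_2(2/\gamma)\rceil}$. Thus $h=\log P\ge ck/\log n$, and $h\ge5$ if $C_0$ is large.

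Take a subset of size $P$ with its value of $t$, and let

$$\mu=\lambda\nu+(1-\lambda)\delta_{x_1},\qquad\lambda=\min\big(1,\,h/(32nt^2)\big).$$

The Kullback–Leibler divergences between the $P$ resulting distributions of the sample are at most

$$\frac n2\Big(16\lambda t^2+\frac1n\Big)\le\frac h4+\frac12 .$$

By Fano's inequality, every test among them has average error probability at least $1/2$. The functions are more than $\sqrt\lambda\,t$ apart in $L_2(\mu)$, so $R_n(\mathcal F)\ge\lambda t^2/8$. ∎

We can now state the main result.

*Theorem 2:* Let $\mathcal F$ be any model bounded by 1, and put $r_n=R_n(\mathcal F)+1/n$. There is a class $\mathcal G_n\supset\mathcal F$, depending only on $\mathcal F$ and $n$, with the following properties. Each member of $\mathcal G_n$ is within $C\sqrt{r_n}\log^3n$ of $\mathcal F$ in the supremum norm. For every distribution of $(X,Y)$ with $\sigma$-subgaussian noise, every empirical minimizer over $\mathcal G_n$ satisfies

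$$\mathbf E\|m_n-m^*\|_\mu^2+\mathbf E\|m_n-m^*\|_n^2\le C\inf_{f\in\mathcal F}\|f-m^*\|_\mu^2+C(1+\sigma^2)\,r_n\log^6n. \tag{8}$$

*Proof:* By Theorem 1 and (5), it suffices to find $\epsilon_n$ with

$$\epsilon_n^2\le Cr_n,\qquad H_n(\epsilon_n)\le Cnr_n\log^3n. \tag{9}$$

Let $\gamma^2=(1+1/c_0)r_n$. If $\gamma>1/8$, take $\epsilon_n=2$, for which $H_n(\epsilon_n)=0$. Otherwise, since $c_0\gamma^2>R_n(\mathcal F)$ and $nr_n\ge1$, Lemma 6 shows that $V(\gamma)\le Cnr_n\log n$. Lemma 5 then gives (9) with $\epsilon_n=8\gamma$. ∎

A slightly larger sieve also has the consistency property introduced in [17]. For $p\ge1$, let $J_p(g)=(\mathbf E|g(X)-Y|^p)^{1/p}$, and let $J_{p,n}(g)$ be its empirical version.

*Corollary 1:* Suppose that $R_n(\mathcal F)\log^6n\to0$. There is a sieve that satisfies (8) and is universally consistent for every $p\ge1$. That is, whenever $\mathbf E|Y|^p<\infty$ and $m_n$ minimizes $J_{p,n}$ over the sieve up to $o(1)$, we have $J_p(m_n)\to\inf_gJ_p(g)$ almost surely, the infimum being over all measurable functions.

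*Proof:* Let $\psi_1,\psi_2,\dots$ be a uniformly dense sequence of compactly supported continuous functions. Let $\mathcal F_n$ consist of $\mathcal F$ and those $\psi_j$, $j\le n$, that are bounded by $\log n$. Use the sieve $\mathcal G_n(\mathcal F_n,\epsilon_n)$, with $\epsilon_n$ from (9). The entropy increases by at most $\log(n+1)$, so Theorem 1 with $B=\log n$ still gives (8).

Lemma 6 shows that $V(\gamma)<\infty$ for all $\gamma>0$. By Lemma 5, the entropy of $\mathcal F$ at any fixed scale is $O(\log^2n)$. For bounded $Y$, apply Pollard's inequality [17, Lemma 2] to $\mathcal F$ and Hoeffding's inequality to the added functions. The Borel–Cantelli lemma gives

$$\sup_{f\in\mathcal F_n}|J_{p,n}(f)-J_p(f)|\to0\quad\text{a.s.}$$

This extends to $\mathbf E|Y|^p<\infty$ by the truncation argument of [17, Theorem 1]. Indeed, replacing $Y$ by a truncation $Y'$ changes $J_p$ and $J_{p,n}$ by at most the true and empirical $L_p$ norms of $Y-Y'$.

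By (5), passing from $\mathcal F_n$ to the sieve adds at most $C\epsilon_n\log^3n\to0$ to the supremum. Finally, each $\psi_j$ eventually belongs to the sieve, and these functions are dense in $L_p(\mu)$. ∎

## VII. Limits of Classical Sieves

The sieve of Section V leaves the model, need not be finite-dimensional, and fits part of the noise. We now show that each of these features is necessary. Define the approximation error of a class $\mathcal G$ by

$$A(\mathcal G)=\sup_\mu\ \sup_{f\in\mathcal F}\ \inf_{g\in\mathcal G}\|g-f\|_\mu^2 .$$

Every estimator with values in $\mathcal G$ has worst-case risk at least $A(\mathcal G)$. In this section the noise is standard normal.

*Theorem 3:* For every $\alpha>2$ there is a countable model $\mathcal F$, bounded by 1, with

$$H_n(\epsilon)\le C_\alpha(\epsilon^{-\alpha}+\log n)\qquad(0<\epsilon\le1), \tag{10}$$

for which the following statements hold.

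**(a)** For all large $n$, let $\operatorname{pen}:\mathcal F\to[0,\infty]$ be any nonrandom function that is not identically infinite. Every estimator minimizing $L_n+\operatorname{pen}$ over $\mathcal F$ up to $1/n$ has worst-case risk at least $cn^{-1/\alpha}$. In particular, this holds for empirical minimizers over any subclass of $\mathcal F$.

**(b)** If $A(\mathcal G)<1/16$, then for every $n$ there are points $x_1,\dots,x_n$ such that, with independent uniform signs $\tau_i$,

$$\mathbf E\sup_{g\in\mathcal G}\frac1n\sum_i\tau_ig(x_i)\ge cn^{-1/\alpha}.$$

In particular, every class of finite pseudo-dimension has $A(\mathcal G)\ge1/16$.

**(c)** If $A(\mathcal G)<cn^{-1/\alpha}$, then for some $\mu$ and some $m^*\in\mathcal F$,

$$\mathbf E\inf_{g\in\mathcal G}L_n(g)\le\mathbf E(m^*(X)-Y)^2-cn^{-1/\alpha}.$$

By (10) and Theorem 1, our sieve has risk $O(n^{-2/(2+\alpha)}\log^6n)$ on this model. By (b), no sieve of finite pseudo-dimension has worst-case risk tending to zero, however fast the dimension grows. By (c), a bound of the form "approximation error plus uniform deviation of $L_n$" cannot be of smaller order than $n^{-1/\alpha}$ for any sieve.

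The model is constructed as follows. For each $k\ge3$ let $\omega_k=k^{-1/\alpha}/512$. We define two finite families $\mathcal A_k$ and $\mathcal B_k$. Each family lives on its own finite subset of $\mathbb R^d$ and vanishes elsewhere, and all these subsets are disjoint. The model is the union of the families and the zero function.

*The family $\mathcal A_k$.* Its points are $p_1,\dots,p_k$, $q$, and $q_\tau$ for $\tau\in\{-1,1\}^k$. The function $h_\tau$ equals $\omega_k\tau_i$ at $p_i$, equals 1 at $q$ and at $q_\tau$, and is zero elsewhere. This combines the mechanism of Birgé and Massart [4] with a private point that identifies each function. Identifying labels play a similar role in [8].

*The family $\mathcal B_k$.* Choose $M$ so large that the empirical distribution of $M$ independent uniform elements of $\{-1,1\}^k$ has expected total variation distance at most $\omega_k/40$ from the uniform distribution. Consider matrices $z\in\{-1,1\}^{M\times k}$.

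- The points are the arrays $x_i(z)$ obtained by blanking column $i$ of a matrix $z$.
- The functions $f_j(z)$ are indexed by the arrays obtained by blanking row $j$.

A point and a function are *compatible* if their arrays agree wherever both are visible. In that case they jointly show all entries except the one in position $(j,i)$. The value of the function at the point is then $\cos(\omega_kt)$, where $t$ is the sum of these $Mk-1$ entries. For incompatible pairs the value is zero. We write $\Sigma$ for the sum of the visible entries of an array.

*Lemma 7:* The model satisfies (10).

*Proof:* Fix a set $W$ of $r\le2n$ points, and let $\delta=\epsilon/2$. It suffices to count the functions needed to cover the model within $\delta$ on $W$. Let $Q_k=1$ if $\omega_k\le\delta$, and $Q_k=2^k$ otherwise. In both cases $\log Q_k\le\delta^{-\alpha}$.

The family $\mathcal A_k$ needs at most $r+Q_k$ functions: $r$ for those whose private point is in $W$, and $Q_k$ for the rest.

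For $f=f_j(z)\in\mathcal B_k$, let $W_f$ be the set of points of $W$ compatible with $f$. Outside $W_f$, the function vanishes on $W$. There are two cases.

Suppose first that all points of $W_f$ have the same blank column. Two distinct points of $W_f$ differ only in row $j$, so they determine $j$. They then determine $W_f$, which consists of the points of $W$ with that blank column that agree with them outside row $j$. Hence there are at most $(r+1)^2$ possibilities for $W_f$, counting the empty set and singletons. On $W_f$ we have $f(x)=\cos(\omega_k\Sigma(x)+\phi)$ with a constant $\phi$. So $(r+1)^2\lceil2\pi/\delta\rceil$ functions cover this case.

Suppose next that $x,x'\in W_f$ have different blank columns. Let $z'$ be the matrix obtained by filling the blank column of $x$ from $x'$. It agrees with $z$ outside row $j$, so $f=f_j(z')$.

If $W_f$ contains a point $x''$ other than $x_1(z'),\dots,x_k(z')$, then $x''$ disagrees with $z'$ in row $j$ and in no other row. Thus $x,x',x''$ determine $f$, which accounts for at most $r^3$ functions.

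Otherwise $W_f=W\cap\{x_1(z'),\dots,x_k(z')\}$, and

$$f(x_i(z'))=\cos\big(\omega_k(\Sigma(z')-z'_{ji})\big).$$

For a given $z'$ there are at most $2^k$ such restrictions, all within $\omega_k$ of one function. These are covered by $r^2Q_k$ functions.

At most $r$ of the families have a point in $W$, and all the others vanish there. The whole model is therefore covered by $C(r+1)^4\delta^{-1}\exp(\delta^{-\alpha})$ functions. ∎

On the points $x_1(z),\dots,x_k(z)$, the functions $f_j(z)$ differ from one another by at most $2\omega_k$. The next lemma shows that these small oscillations survive even a very coarse approximation.

*Lemma 8:* For each $f\in\mathcal B_k$, let $\bar g_f$ be within $1/4$ of $f$ at all points of $\mathcal B_k$. Let $z$ and $\tau\in\{-1,1\}^k$ be independent and uniform. Then for all $w_1,\dots,w_k\ge0$,

$$\mathbf E\max_{j\le M}\sum_{i=1}^kw_i\tau_i\,\bar g_{f_j(z)}(x_i(z))\ge\frac{\omega_k}8\sum_{i=1}^kw_i .$$

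*Proof:* Write $\omega=\omega_k$, and denote the maximum by $\Phi(z,\tau)$. Given $z$, choose independently a uniform row index $J$ and a sign $s$ with mean $\sin(\omega\Sigma(z))$. Let $\tau'_i=sz_{Ji}$.

Fix $j$ and $i$. Neither $G=\bar g_{f_j(z)}(x_i(z))$ nor $t=\Sigma(z)-z_{ji}$ depends on the entry $z_{ji}$, and $|G-\cos\omega t|\le1/4$. Averaging first over that entry, we find

$$\mathbf E(\tau_i'G\,|\,J=j)=\mathbf E\big[z_{ji}\sin(\omega t+\omega z_{ji})\,G\big]=\sin\omega\cdot\mathbf E[G\cos\omega t]\ge\sin\omega\cdot\Big(\mathbf E\cos^2\omega t-\frac14\Big).$$

Since $\mathbf E\cos2\omega t=(\cos2\omega)^{Mk-1}\ge0$, the last expression is at least $\frac14\sin\omega\ge\omega/5$. Hence $\mathbf E\Phi(z,\tau')\ge(\omega/5)\sum_iw_i$.

By the choice of $M$, the distributions of $(z,\tau')$ and $(z,\tau)$ are within $\omega/40$ in total variation. Also $|\Phi|\le\frac54\sum_iw_i$. Replacing $\tau'$ by $\tau$ therefore costs at most $(\omega/16)\sum_iw_i$, and $1/5-1/16>1/8$. ∎

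*Proof of Theorem 3:* We use the families with $k=n$ and write $\omega=\omega_n$.

**(a)** Normalize the penalty to have infimum zero, and put $\lambda=\omega/40$. Note that $n\lambda\to\infty$. The limits below are uniform in the penalty.

Suppose first that $\operatorname{pen}(h_\tau)>\omega/10$ for some $\tau$. Take $m^*=h_\tau$. Let $\mu$ have mass $\lambda$ at $q_\tau$ and the rest at a point where the whole model vanishes. Every $f\ne h_\tau$ vanishes on the support of $\mu$, so

$$L_n(f)-L_n(h_\tau)=\frac1n\sum_{i:X_i=q_\tau}(1+2\xi_i)=\lambda+o_P(\omega).$$

Some such $f$ has penalty below $\omega/100$. Hence, with probability tending to one, the estimator is not $h_\tau$, and its squared error is $\lambda$.

Suppose now that $\operatorname{pen}(h_\tau)\le\omega/10$ for all $\tau$. Take $m^*=0$. Let $\mu$ have mass $\lambda$ at $q$, with the rest spread equally over $p_1,\dots,p_n$. Let $\zeta_i$ be the sum of the noise variables observed at $p_i$. The fraction of these points observed exactly once tends to $1/e$ in probability, and $e^{-1}\sqrt{2/\pi}>1/4$. So $\sum_i|\zeta_i|\ge n/4$ with probability tending to one. Choosing $\tau_i$ to be the sign of $\zeta_i$, we get

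$$L_n(0)-L_n(h_\tau)\ge\omega/2-\omega^2-\lambda-o_P(\omega).$$

This exceeds $\omega/10+1/n$ with probability tending to one. All functions outside $\mathcal A_n$ vanish on the support of $\mu$. The estimator then belongs to $\mathcal A_n$, equals 1 at $q$, and has squared error at least $\lambda$.

**(b)** Suppose that $A(\mathcal G)<\beta\le1/16$, and fix $f\in\mathcal B_n$. There is a finitely supported distribution $\Pi_f$ on $\mathcal G$ such that

$$\int(g(x)-f(x))^2\,\Pi_f(dg)<\beta\quad\text{at every point }x\text{ of }\mathcal B_n. \tag{11}$$

Indeed, otherwise the convex hull of the vectors of squared errors could be separated from the set of vectors with all coordinates below $\beta$. This would give a $\mu$ with $\inf_g\|g-f\|_\mu^2\ge\beta$.

The mean $\bar g_f$ of $\Pi_f$ is within $1/4$ of $f$ at these points and lies in the convex hull of $\mathcal G$. Lemma 8 with $w_i=1/n$ gives the stated bound for the points $x_i(z)$ of some matrix $z$.

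Truncating the functions of a class to $[-1,1]$ increases neither its approximation error nor its pseudo-dimension. For a bounded class of finite pseudo-dimension, the average in (b) is $O(\sqrt{\log n/n})$ uniformly in the points, by the covering bound in [17, Lemma 7]. Since $\alpha>2$, such a class cannot have $A(\mathcal G)<1/16$.

**(c)** Suppose that $A(\mathcal G)<\beta=\omega/128$, and take $\Pi_f$ and $\bar g_f$ as in (11). For a matrix $z$, let $\mu$ be uniform on $x_1(z),\dots,x_n(z)$, and let $m^*=f_1(z)$. On these points $|f_j(z)-m^*|\le2\omega$ for all $j$. Let $\zeta_i$ be the sum of the noise variables observed at $x_i(z)$. Averaging $L_n(m^*)-L_n(g)$ over $\Pi_{f_j(z)}$ and maximizing over $j$ gives

$$L_n(m^*)-\inf_{g\in\mathcal G}L_n(g)\ge\max_j\frac2n\sum_i\zeta_i\big(\bar g_{f_j(z)}-m^*\big)(x_i(z))-2\beta-8\omega^2 .$$

The term involving $m^*$ has mean zero. The distribution of $(\zeta_1,\dots,\zeta_n)$ does not depend on $z$ and is invariant under changes of sign of the coordinates. Moreover,

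$$\mathbf E|\zeta_i|\ge(1-1/n)^{n-1}\sqrt{2/\pi}\ge1/4 .$$

Average over $z$, and apply Lemma 8 conditionally with $w_i=|\zeta_i|$. The right-hand side then has expectation at least $\omega/16-\omega/64-\omega/64=\omega/32$. So (c) holds for some $z$. ∎

## VIII. Concluding Remarks

In distribution-free regression with a bounded model and normal noise, empirical risk minimization over a fixed class matches the worst-case risk of any estimator up to a polylogarithmic factor. To achieve this, the class must in general be allowed to overfit. We close with three remarks.

*Remark 3 (Other Losses):* The sieve does not depend on the loss. Suppose that the second derivative of a loss with respect to the prediction lies in $[c_1,c_2]\subset(0,\infty)$ on $[-B-\eta,B+\eta]$. Let $m^*\in\mathcal F$, let $\xi$ be minus the first derivative at $m^*(X)$, and assume that $\xi$ is $\sigma$-subgaussian. Taylor's formula replaces (6) by

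$$c_1\|m_n-m^*\|_n^2\le c_2\|g-m^*\|_n^2+2\rho(m_n-g)+2/n .$$

The proof of Theorem 1 then applies with constants depending on $c_1$ and $c_2$. This covers maximum likelihood in nonparametric logistic regression with bounded log-odds.

*Remark 4 (Partial Concepts):* Alon, Hanneke, Holzman, and Moran [3] found learnable classes of partially defined binary functions that have no completion of finite VC dimension. Theorem 3(b) is a statement of a similar kind. Here, however, the functions are defined everywhere and have polynomial entropy at every scale. So the model itself obeys a uniform law of large numbers, and still no class of finite pseudo-dimension approximates it.

*Remark 5 (Limitations):* We have not optimized the factor $\log^6n$, and we do not know whether it can be replaced by a constant. The benchmark $R_n(\mathcal F)$ is a worst case over designs, and we make no claim of adaptation to easier designs or smaller models. The sieve is in general not convex, and we make no claim that the minimization can be carried out efficiently.
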